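\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nb}{\bar n}
\newcommand{\nl}{\underline n}
\newcommand{\wm}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\allowdisplaybreaks

\title{\bf Efficient Inference For Sparse Matrix Completion With Auxiliary Information And Unknown Propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
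\maketitle

\begin{abstract}
This paper studies an $n\times m$ matrix that is the sum of covariate effects and a low-rank part, observed with noise on a sparse set of cells. Each cell has its own unknown observation probability. These probabilities are of a common order $\alpha$, but may otherwise depend on the latent factors in any way. Let $D=(n\wedge m)\alpha$. We construct a polynomial-time estimator of the matrix whose linear functionals, from single entries to covariate effects averaged over the whole matrix, are asymptotically normal as soon as $D\ge C\log(n\vee m)$. The noise may be heteroskedastic with unknown laws. For homoskedastic Gaussian noise the variance is the Cram\'er--Rao bound with known propensities. The key step is a recursion over folds of the data that makes the incidental parameter bias exponentially small without increasing the order of the variance. The logarithmic condition is necessary for average effects. Below it they remain consistently estimable, even when $D$ is a large constant, and for $1\ll D\ll\log(n\vee m)$ we find their minimax rate with the exact constant in the exponent.
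\end{abstract}

\section{Introduction}\label{sec:intro}

Ratings, test responses and records of matches between two populations come as large matrices with few observed cells. The observed cells are rarely chosen by the analyst. Users select what to rate, and they select according to the same hidden tastes that determine their ratings. Many questions nevertheless concern the whole matrix. What is the average rating over all users and items? How does it vary with age? What would a proposed set of recommendations earn?

We address these questions in the model of Ma, Niu, Zhang and Zhu \cite{Ma},
\begin{equation}\label{eq:theta}
\Theta=X\beta'+\Gamma,\qquad \Gamma=LF',
\end{equation}
where $X\in\RR^{n\times d}$ holds observed row covariates, while $\beta\in\RR^{m\times d}$, $L\in\RR^{n\times r}$ and $F\in\RR^{m\times r}$ are unknown. They prove that a few least squares (LS) iterations give asymptotically normal estimators of the entries of $\beta$ and $\Theta$. They also point out two limits of their theory. The observation probabilities must follow a logistic model in the observed covariates, and dependence on latent variables is left open. The observation rate must exceed $n^{-1/2}$ when $n\asymp m$, far more than estimation alone requires.

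We remove both limits. Suppose that the probabilities $\pi_{ij}$ are unknown and are only required to be of a common order $\alpha$. Write
\[
\nb=n\vee m,\qquad \nl=n\wedge m,\qquad D=\nl\alpha,\qquad N=nm\alpha=\nb D .
\]
The hardest targets are averages over the matrix. Their standard error is of order $N^{-1/2}$, although they depend on $\nb$ latent vectors that are each seen only about $D$ times. The bias caused by estimating those vectors does not average out. A bias of order $D^{-k}$, with any fixed $k$, is negligible only if $D$ is a power of $\nb$. Inverse propensity weighting is unavailable, since there is one Bernoulli trial for each unknown $\pi_{ij}$.

Earlier inference results avoid at least one of these difficulties. Under uniform sampling, \cite{Chen} treats entries, and \cite{Xia} treats linear forms under conditions that become stronger as the form becomes denser. Averages are studied in \cite{CHLZ,Choi} with row-specific propensities, and in \cite{Abadie} with propensities that are bounded below and can be estimated. Recent work covers side information \cite{Agarwal}, informative missingness \cite{CNXZ}, and inference in generalized factor and tensor models \cite{Huang,Li}. In the incidental parameter literature, \cite{BJW,BJNW} remove the bias to any fixed order, and \cite{Beyhum} gives an infinite-order correction for one-way panel models. We know of no earlier result that gives $N^{-1/2}$ inference with unrestricted propensities of a common order when $D=\nb^{o(1)}$.

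Our results are as follows. First, the factors can be estimated with bias $e^{-cK}$ and covariance of the oracle order, using $K\le cD$ folds of the data. Second, if $D\ge C\log\nb$, one estimator $\hat\Theta$ gives efficient inference for every linear functional of $\beta$ and, when $X$ contains an intercept, for every weighted average of the entries of $\Theta$. Third, the order $\log\nb$ cannot be lowered. For $1\ll D\ll\log\nb$, $\log n\asymp\log m$ and $\pi_{ij}\in[\kappa\alpha,\alpha]$, the minimax error for an average effect is
\[
\left(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\right)^{(1+o(1))\log\nb/\log(D^{-1}\log\nb)} .
\]
With known propensities the error is $O_P(N^{-1/2})$ for every $D$. So ignorance of the selection mechanism costs nothing above the threshold, and rules out every polynomial rate when $D=o(\log\nb)$.

Several ingredients have a history. Estimating the terms of an expansion from independent data is the principle of higher-order influence functions \cite{Robins,Liu}. Ordered products make such terms computable in \cite{Kong}, and the linear part of our recursion resembles the golfing scheme of \cite{Gross}. The initial estimator is the max-norm estimator of \cite{Srebro,Cai}. The lower bound uses Chebyshev moment matching as in \cite{Wu}; see \cite{Zeng} for a related use with unknown propensities. What is new here is a recursion that handles the product of two unknown factors to a diverging order, and the proof that it is stable on folds with only a bounded number of observations per row.

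Section \ref{sec:model} defines the estimator. Sections \ref{sec:theory} and \ref{sec:below} give the results above and below the threshold, and Section \ref{sec:conc} concludes. The Appendix contains all proofs.

\medskip
\noindent{\bf Notations.} We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms, $\ip{\cdot}{\cdot}$ is the trace inner product, and $\circ$ is the entrywise product. The $i$th row of $M$, as a column vector, is $M_i$. The max-norm is $\|M\|_{\max}=\min_{M=UV'}\max_{i,j}|U_i||V_j|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,r,B,\kappa$ in Assumption \ref{ass}. Limits are taken along an arbitrary sequence of models with $\nb\to\infty$, so all conclusions are uniform.

\section{Model and Estimation}\label{sec:model}

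\subsection{The Model}

Let $Y=\Theta+\varepsilon$ with $\Theta$ as in \eqref{eq:theta}. We observe $X$, the mask $\Xi=(\xi_{ij})$ and $\Xi\circ Y$. The analysis is conditional on $X$, $\Theta$ and $\pi=(\pi_{ij})$, where $\pi_{ij}=\PP(\xi_{ij}=1)$. Thus $\pi$ may be related to $X$, $L$ and $F$ in any way. We normalize $X'X=nI_d$ and identify $\beta$ by $X'L=0$. Then $\beta=\Theta'X/n$ is the coefficient that would be obtained from the complete noiseless matrix.

\subsection{The Estimation Procedure}

Fix an integer $K$ and put $\nu=D^{-1/2}$. Give each cell an independent random label. With probability $\nu$ the cell belongs to a pilot set $\Omega_0$. Otherwise its label $(g,s)$ is uniform on $\{1,\dots,6\}\times\{1,\dots,K\}$. We call $g$ its \emph{part} and $s$ its \emph{fold}. Let $\Xi_0$, $\Xi_g$ and $\Xi_{g,s}$ be the corresponding masks of observed cells. Only the labels of observed cells need to be drawn.

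\subsubsection{The Initial Estimator}

Let $\hat M$ minimize $\|\Xi_0\circ(Y-M)\|_F^2$ subject to $\|M\|_{\max}\le B^2$. This is a semidefinite program. Put $\beta_0=\hat M'X/n$. Write the best rank-$r$ approximation of $\hat M-X\beta_0'$ as $L_0SG'$, with $L_0'L_0=nI_r$, $G'G=mI_r$ and $S$ diagonal. Define
\[
U=[X,L_0],\quad V=[\beta_0,GS],\quad \Theta_0=UV',\quad Q=I_n-UU'/n,\quad Z=S^{-1}[0_{r\times d},I_r].
\]
For an $n\times m$ matrix $M$, let
\[
a(M)=QMG/m,\qquad b(M)=M'U/n,\qquad \cP M=Ub(M)'+a(M)G'.
\]
Then $\cP$ is the orthogonal projection onto the tangent space $\cT$ of model \eqref{eq:theta} at $\Theta_0$. For $x,y\in\cT$, put $q(x,y)=a(x)Zb(y)'$. Since $ZV'=G'$,
\begin{equation}\label{eq:chart}
\{U+a(t)Z\}\{V+b(t)\}'=\Theta_0+t+q(t,t),\qquad t\in\cT .
\end{equation}
Lemma \ref{lem:pilot} shows that $\Theta$ has this form for some $t^*\in\cT$. Both factors are affine in $t$, so an unbiased estimator of $t^*$ gives unbiased estimators of both.

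\subsubsection{The Fold Recursion}

For \emph{every} weight matrix $w$, the point $t^*$ solves
\[
t=t+\cP[w\circ\{\Theta-\Theta_0-t-q(t,t)\}].
\]
We expand the solution in a series whose $k$th term has $k$ occurrences of $w$, and we use a different fold for each occurrence. This amounts to taking $w$ proportional to $\pi$ without estimating $\pi$.

Fix a part $g$ and put $W_s=6K\alpha^{-1}\Xi_{g,s}$. A \emph{word} of length $k\le K$ is a sequence $I=(s,s+1,\dots,s+k-1)$ of folds, read modulo $K$. Start from $\hat t_\emptyset=0$ and $\hat\Delta_\emptyset=\Theta_0-Y$. By induction on the length, define
\begin{equation}\label{eq:rec}
\hat t_{sI}=\hat t_I-\cP[W_s\circ\hat\Delta_I],\qquad
\hat\Delta_I=\hat t_I+\sum_{I=I_1I_2}q(\hat t_{I_1},\hat t_{I_2})\quad(I\ne\emptyset).
\end{equation}
Here $sI$ is a word with first letter $s$, and the sum runs over the ways to cut $I$ into two nonempty consecutive words. The output for part $g$ is
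\[
\tilde t_g=K^{-1}\sum\nolimits_I\hat t_I,
\]
where the sum is over all $K^2$ nonempty words. Each $\hat t_I$ is stored through $a(\hat t_I)$ and $b(\hat t_I)$, and $\hat\Delta_I$ is needed only on the observed cells of one fold. The expected cost is therefore $O(K^2N)$ operations.

\subsubsection{The Final LS Step}

Group the parts into the halves $\{1,2,3\}$ and $\{4,5,6\}$. For a part $g$, let $g'<g''$ be the other two parts of its half, and solve the linear LS problem
\[
\check t_g=\arg\min_{t\in\cT}\big\|\Xi_g\circ\{Y-\Theta_0-q(\tilde t_{g'},\tilde t_{g''})-t\}\big\|_F^2 .
\]
Let $\check t_-$ and $\check t_+$ be the averages of $\check t_g$ over the two halves. The estimators are
\begin{equation}\label{eq:final}
\hat\Theta=\Theta_0+\tfrac12(\check t_-+\check t_+)+\tfrac12\{q(\check t_-,\check t_+)+q(\check t_+,\check t_-)\},\qquad \hat\beta=\hat\Theta'X/n .
\end{equation}

A standard error for $\ip{A}{\hat\Theta}$ is computed as follows. Let $\cN_gx=\cP[\Xi_g\circ x]$ on $\cT$. Let $\bar g$ be a part in the half that does not contain $g$, and define $\hat h_g\in\cT$ by $\ip{\hat h_g}{x}=\ip{A}{x+q(x,\tilde t_{\bar g})+q(\tilde t_{\bar g},x)}$ for all $x\in\cT$. Set
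\[
\hat\Lambda_g=\tfrac16\,\Xi_g\circ\cN_g^{-1}\hat h_g,\quad
\tilde\Theta_g=\Theta_0+\tilde t_{g'}+q(\tilde t_{g'},\tilde t_{g''}),\quad
\hat s_A^2=\sum_{g=1}^6\|\hat\Lambda_g\circ(Y-\tilde\Theta_g)\|_F^2 .
\]
If a required inverse does not exist, the estimators are defined arbitrarily.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The integers $d,r\ge1$ and the constants $B\ge1$ and $\kappa\in(0,1)$ are fixed.
\begin{itemize}
\item[i)] $X'X=nI_d$ and $X'L=0$. The rows of $[X,L]$ and $[\beta,F]$ have norm at most $B$. The $r$th singular value of $\Gamma$ is at least $\sqrt{nm}/B$.
\item[ii)] All $\xi_{ij}$ and $\varepsilon_{ij}$ are mutually independent, and $\kappa\alpha\le\pi_{ij}\le\alpha\le1$.
\item[iii)] $\EE\varepsilon_{ij}=0$, $\sigma_{ij}^2=\EE\varepsilon_{ij}^2\ge1/B$ and $\EE\varepsilon_{ij}^4\le B$.
\item[iv)] $\nl\ge\log^8\nb$.
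\end{itemize}
\end{assumption}

\begin{rmk}[On Assumption \ref{ass}]
Condition (ii) puts no rank, smoothness or link restriction on $\pi$. It includes the logistic model with a latent matrix proposed in \cite{Ma}, when that matrix is bounded. As in \cite{Ma}, selection may not depend on the noise. Condition (iv) allows almost any aspect ratio. We assume bounded covariates and factors, whereas \cite{Ma} allows sub-Gaussian ones. The procedure uses $r$, $B$, $\kappa$ and $\alpha$. Overstating $\alpha$ by a constant factor only lowers $\kappa$.
\end{rmk}

\subsection{Main Results}

Let $\EE_0$ and $\mathrm{Var}_0$ be conditional on all labels and on the observations in $\Omega_0$.

\begin{thm}\label{thm:unbiased}
Let Assumption \ref{ass} hold and let $K=O(\log\nb)$. There are constants $C_0,c_0>0$ such that, if $D\ge C_0$, the following holds with probability tending to one. There is $t^*\in\cT$ with $\Theta=\Theta_0+t^*+q(t^*,t^*)$ such that, for every part $g$,
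\[
\|\EE_0\tilde t_g-t^*\|_F\le\sqrt{nm}\,(1+\kappa/4)^{-K}.
\]
If in addition $K\le c_0D$, then $\sup_{\|h\|_F=1}\mathrm{Var}_0\ip{h}{\tilde t_g}\le C/\alpha$.
\end{thm}

The order $1/\alpha$ is that of the variance in a linear model with known regressors. The bias thus falls geometrically in $K$ at no cost in the order of the variance.

Let $\cT_*=\{Xb_1'+Lb_2'+aF'\}$, with $a,b_1,b_2$ unrestricted, be the tangent space at $\Theta$. Let $\cP_*$ be the orthogonal projection onto it. For a deterministic matrix $A$, define $H\in\cT_*$ and $s_A$ by
\[
\cP_*[\pi\circ H]=\cP_*A,\qquad s_A^2=\sum\nolimits_{i,j}\pi_{ij}\sigma_{ij}^2H_{ij}^2 .
\]
Assumption \ref{ass} gives $s_A^2\asymp\alpha\|H\|_F^2\asymp\|\cP_*A\|_F^2/\alpha$.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold and take $K=\lceil5\kappa^{-1}\log\nb\rceil$. There is a constant $C_1$ such that, if $D\ge C_1\log\nb$, then for every sequence of deterministic matrices $A$,
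\begin{equation}\label{eq:expansion}
\ip{A}{\hat\Theta-\Theta}=\sum_{i,j}\xi_{ij}H_{ij}\varepsilon_{ij}+o_P(s_A)+O_P\left(\frac{\|A\|_F}{\sqrt{N\alpha}}\right).
\end{equation}
If moreover
\begin{equation}\label{eq:align}
N\|\cP_*A\|_F^2/\|A\|_F^2\to\infty,
\end{equation}
then $\hat s_A/s_A\to1$ in probability, and $\ip{A}{\hat\Theta-\Theta}/\hat s_A$ converges in law to the standard normal distribution.
\end{thm}

\begin{rmk}[Functionals covered]
Every linear functional of $\beta$ has $A=XM'/n$ for some $M\in\RR^{m\times d}$. Then $A\in\cT_*$, so \eqref{eq:align} holds. This covers a single coefficient, any contrast between columns, and the average effect $\bar\beta=m^{-1}\sum_j\beta_j$, for which $s_A\asymp N^{-1/2}$. Suppose next that the span of $X$ contains $1_n$. Any nonzero $A$ with nonnegative entries then satisfies $\|\cP_*A\|_F^2\ge|A'1_n|^2/n\ge\|A\|_F^2/n$, so \eqref{eq:align} holds again. This covers single entries, block averages of any size, and the value of any fixed recommendation policy.
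\end{rmk}

\begin{rmk}[Efficiency]
Suppose that the noise is Gaussian with common variance $\sigma^2$ and that $\pi$ is known. The Fisher information in a direction $y\in\cT_*$ is $\sigma^{-2}\ip{y}{\pi\circ y}$. The Cram\'er--Rao bound is therefore
\[
\sup_{y\in\cT_*\setminus\{0\}}\frac{\sigma^2\ip{A}{y}^2}{\ip{y}{\pi\circ y}}=\sigma^2\ip{H}{\pi\circ H}=s_A^2 .
\]
The limit law in Theorem \ref{thm:main} attains it without knowledge of $\pi$ or of the noise law.
\end{rmk}

\begin{rmk}[Random rows]
In \cite{Ma} the rows are random, and $\Theta=X\beta^{\circ\prime}+L^\circ F'$ with $\EE(L^\circ_i\mid X_i)=0$. Our coefficient differs from theirs by $\beta_j-\beta_j^\circ=X'L^\circ F_j/n=O_P(n^{-1/2})$, an error that is present even if all of $\Theta$ is seen. When $\alpha\to0$ it is negligible for a single $\beta_j$. For the average effect it typically dominates, and our estimator is then first-order equivalent to the one computed from $\Theta$ itself.
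\end{rmk}

\section{Average Effects Below The Threshold}\label{sec:below}

Fix a unit vector $v\in\RR^d$ and let $\theta=v'\bar\beta$. If $Xv=1_n$, this is the mean of all entries of $\Theta$. Put
\[
\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad K_*=\frac{\log\nb}{\log(D^{-1}\log\nb)} .
\]

\begin{thm}\label{thm:below}
Let $\chi\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose that $B\ge\max_i|X_i|+\sqrt r+1$ and that the noise is standard normal. There is $c_1>0$ such that, if $1\le D\le c_1\log\nb$, then
\[
\liminf\ \inf_{\hat\theta}\ \sup_{\Theta,\pi}\ \PP\big(|\hat\theta-\theta|\ge\nb^{-1/4}\big)\ge\tfrac12 ,
\]
where the supremum is over models satisfying Assumption \ref{ass}. If also $D=o(\log\nb)$, the same holds with $\rho^{(1+\chi)K_*}$ in place of $\nb^{-1/4}$.
\item[(b)] Let Assumption \ref{ass} hold with $\log n\asymp\log m$. There are a constant $C_\chi$ and a polynomial-time estimator $\hat\theta$ such that, if $C_\chi\le D=o(\log\nb)$, then
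\[
\PP\big(|\hat\theta-\theta|\le\rho^{(1-\chi)K_*}\big)\to1 .
\]
\end{itemize}
\end{thm}

\begin{rmk}
Part (a) shows that the condition on $D$ in Theorem \ref{thm:main} has the right order. The obstruction comes from the unknown propensities, since $(nm)^{-1}\sum_{i,j}X_i'v\,\xi_{ij}Y_{ij}/\pi_{ij}$ has error $O_P(N^{-1/2})$ for every $D$. Part (b) includes bounded $D$. In that case a positive fraction of the rows or columns is never observed, and yet $\theta$ can be estimated with error $\exp(-c\log\nb/\log\log\nb)$. The estimator uses the terms of \eqref{eq:rec} with weights that depend on their length.
\end{rmk}

\section{Conclusion}\label{sec:conc}

Efficient inference in model \eqref{eq:theta} needs neither a model for the observation probabilities nor polynomially many observations per row. Logarithmically many suffice for all functionals satisfying \eqref{eq:align}, and that many are necessary for average effects.

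We have not determined the sharp constant in the threshold, and we have not studied finite-sample performance. Our bounds control second moments, so they do not extend the simultaneous bootstrap of \cite{Ma} to this regime. Weak factors and propensities of different orders are also outside the present results.

\appendix
\section{Appendix: Auxiliary Results}

\subsection{Notations}

Throughout the proofs of the upper bounds, $D$ exceeds a sufficiently large constant. Put $\delta=D^{-1/8}$ and $\lambda=1+\kappa/4$. Let $\cF$ be generated by $\Omega_0$ and the observations in it. Write $R=\Theta-\Theta_0$ and $|M|_2=\|M\|_F/\sqrt{nm}$. For $x\in\cT$ we have $|x|_2^2=\|a(x)\|_F^2/n+\|b(x)\|_F^2/m$. Define
\[
|x|_\infty=\max_i|a_i(x)|\vee\max_j|b_j(x)|,\qquad \|x\|_\eta=|x|_2+\eta|x|_\infty\quad(0\le\eta\le1).
\]
For nonnegative sequences indexed by $k\ge1$, finite or infinite, put
\[
[x]=\sum\nolimits_k\lambda^kx_k,\qquad (x*y)_k=\sum\nolimits_{l=1}^{k-1}x_ly_{k-l}.
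\]
Then $[x*y]\le[x][y]$.

Besides the usual scalar inequalities, we use three published results.
\begin{itemize}
\item[(G)] Grothendieck's inequality \cite[Theorem 3.5.1]{Ver}: $|\ip{M}{M_1}|\le2\|M\|_{\max}\|M_1\|_{\infty\to1}$, where $\|M_1\|_{\infty\to1}$ is the maximum of $x'M_1y$ over sign vectors $x,y$.
\item[(N)] An $n\times m$ matrix with independent centered entries bounded by $b$ has spectral norm at most $Cb\sqrt{\nb}$ with probability at least $1-2e^{-\nb}$ \cite[Theorem 4.4.5]{Ver}.
\item[(M)] Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. If its mean has spectrum in $[\mu_1,\mu_2]$, then the sum has spectrum in $[\mu_1/2,2\mu_2]$ with probability at least $1-2ke^{-\mu_1/(8b)}$ \cite[Theorem 1.1]{Tropp}.
\end{itemize}

\subsection{The initial estimator}

\begin{lem}\label{lem:pilot}
On an event in $\cF$ whose probability tends to one, the following hold.
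\begin{itemize}
\item[(a)] $\Omega_0$ contains at most a fraction $2\nu$ of each row and each column.
\item[(b)] The rows of $U,V,G$ and the norms $\|S\|,\|Z\|,\|R\|_\infty$ are at most $C$, and $|R|_2\le C\delta$.
\item[(c)] There is an $\cF$-measurable $t^*\in\cT$ with $R=t^*+q(t^*,t^*)$, $|t^*|_2\le C\delta$ and $|t^*|_\infty\le C$.
\item[(d)] The map $Jx=x+q(x,t^*)+q(t^*,x)$ is a bijection from $\cT$ to $\cT_*$, and $\|Jx-x\|_F\le C\delta\|x\|_F$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from Chernoff's bound, since $\nu\nl\ge\sqrt{\nl}\ge\log^4\nb$.

For (b), put $M=\hat M-\Theta$. As $\Theta$ is feasible, $\ip{\Xi_0}{M\circ M}\le2\ip{\Xi_0\circ\varepsilon}{M}$. Taking tensor products of the rows of a factorization shows that $\|M\circ M\|_{\max}\le\|M\|_{\max}^2\le C$. Hence (G) gives
\[
\kappa\nu\alpha\|M\|_F^2\le C\|\Xi_0-\nu\pi\|_{\infty\to1}+C\|\Xi_0\circ\varepsilon\|_{\infty\to1}.
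\]
Each matrix on the right has independent centered entries whose variances sum to at most $C\nu N$. By symmetrization and the sub-Gaussian maximal inequality over $2^{n+m}$ sign pairs, each norm has mean at most $C\sqrt{\nu N\nb}$. By the Efron--Stein inequality, each has variance at most $C\nu N$. So $|M|_2^2\le C(\nu D)^{-1/2}=C\delta^2$ with probability $1-O(1/\nb)$.

The matrix $M_1=\hat M-X\beta_0'=(I-XX'/n)\hat M$ has bounded entries, and $|M_1-\Gamma|_2\le C\delta$. Therefore $|L_0SG'-\Gamma|_2\le C\delta$, and the diagonal of $S$ lies in $[c,C]$. The identities $L_0=M_1GS^{-1}/m$ and $G=M_1'L_0S^{-1}/n$ show that $L_0$ and $G$ have bounded rows and that $U'U=nI$. This proves (b).

For (c), change the basis of the factors so that $L'L=nI$. By Assumption \ref{ass}(i), the rows of $L$ and $F$ stay bounded and $F'F\succeq cmI$. Since $QLF'=QR$, we get $\|QL\|_F\le C\delta\sqrt n$. The matrix $O=L_0'L/n$ satisfies $O'O=I-L'QL/n$, so $\|O^{-1}\|\le2$. Put
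\[
a^*=QLO^{-1}S=(LO^{-1}-L_0)S,\qquad b^*=R'U/n,\qquad t^*=Ub^{*\prime}+a^*G'.
\]
Then $a(t^*)=a^*$, $b(t^*)=b^*$, and the two norm bounds hold. The matrix $\tilde U=U+a^*Z=[X,LO^{-1}]$ spans the columns of $\Theta$ and satisfies $U'\tilde U=nI$. Hence $\Theta=\tilde UU'\Theta/n=\tilde U(V+b^*)'$, and \eqref{eq:chart} gives (c).

For (d), we have $Jx=\tilde Ub(x)'+a(x)S^{-1}OF'\in\cT_*$. The bound follows from $|q(x,y)|_2\le C|x|_2|y|_2$. So $J$ is injective, and the two spaces have the same dimension.
\end{proof}

From now on we work on this event. For a matrix $M$, let $\row_i=m^{-1}\sum_jM_{ij}G_j$ and $\col_j=n^{-1}\sum_iM_{ij}U_i$. The vectors $\col_j$ are the rows of $b(M)$, and $a(M)$ is $Q$ times the matrix with rows $\row_i$. Consequently
\begin{equation}\label{eq:rowcol}
\begin{split}
|\cP M|_2^2&\le n^{-1}\sum\nolimits_i|\row_i|^2+m^{-1}\sum\nolimits_j|\col_j|^2,\\
|\cP M|_\infty&\le\max_{i,j}\big(|\row_i|\vee|\col_j|\big)+C\Big(n^{-1}\sum\nolimits_i|\row_i|^2\Big)^{1/2}.
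\end{split}
\end{equation}
The last term is at most $C|M|_2$.

\subsection{The population series}

\begin{lem}\label{lem:conv}
Let $x,f,\gamma$ be nonnegative sequences and let $\psi\ge0$. Suppose that $x_1\le f_1$ and
\[
x_{k+1}\le f_{k+1}+(1-\kappa/2)x_k+(\gamma*x)_k+\psi(x*x)_k .
\]
If $[\gamma]$ and $\psi[f]$ are at most $\kappa^2/144$, then $[x]\le8[f]/\kappa$.
\end{lem}

\begin{proof}
Let $\Sigma_j=\sum_{k\le j}\lambda^kx_k$. Since $\lambda(1-\kappa/2)\le1-\kappa/4$ and $\lambda\le2$,
\[
\Sigma_{j+1}\le[f]+(1-\kappa/4+2[\gamma]+2\psi\Sigma_j)\Sigma_j .
\]
If $\Sigma_j\le8[f]/\kappa$, the expression in parentheses is at most $1-\kappa/8$, so $\Sigma_{j+1}\le8[f]/\kappa$.
\end{proof}

Let $w_{ij}=\alpha^{-1}\pi_{ij}1\{(i,j)\notin\Omega_0\}$, so that $\EE(W_s\mid\cF)=w$. Put $\cB x=x-\cP[w\circ x]$ on $\cT$. The population version of \eqref{eq:rec} starts from $t_0=0$, $\Delta_0=-R$ and reads
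\begin{equation}\label{eq:pop}
t_{k+1}=t_k-\cP[w\circ\Delta_k]\quad(k\ge0),\qquad \Delta_k=t_k+\sum_{l=1}^{k-1}q(t_l,t_{k-l})\quad(k\ge1).
\end{equation}

\begin{lem}\label{lem:pop}
There is a constant $\eta_0>0$ such that the following hold for $0\le\eta\le\eta_0$ and $x,y\in\cT$, with $C$ independent of $\eta$.
\begin{itemize}
\item[(a)] $\cB$ is self-adjoint with spectrum in $[0,1-\kappa+C\nu]$, and $\|\cB x\|_\eta\le(1-7\kappa/8)\|x\|_\eta$.
\item[(b)] $\|\cP[M\circ q(x,y)]\|_\eta\le C\|M\|_\infty\|x\|_\eta\|y\|_\eta$ for every matrix $M$.
\item[(c)] $\sum_k\lambda^k|t_k|_2\le C\delta$, $\sum_k\lambda^k|t_k|_\infty\le C$ and $\sum_{k\ge0}\lambda^k\|\Delta_k\|_\infty\le C$.
\end{itemize}
\end{lem}

\begin{proof}
We have $x_{ij}=U_i'b_j(x)+a_i(x)'G_j$. Lemma \ref{lem:pilot}(a) therefore gives
\begin{equation}\label{eq:omega0}
\sum\nolimits_{(i,j)\in\Omega_0}x_{ij}^2\le C\nu\|x\|_F^2 .
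\end{equation}
As $w_{ij}\in[\kappa,1]$ outside $\Omega_0$, the claim on the spectrum follows. For $M=((1-w_{ij})x_{ij})$,
\[
\row_i=\Big\{m^{-1}\sum\nolimits_j(1-w_{ij})G_jG_j'\Big\}a_i(x)+m^{-1}\sum\nolimits_j(1-w_{ij})G_jU_i'b_j(x).
\]
The matrix in braces has norm at most $1-\kappa+C\nu$, and the second term has norm at most $C|x|_2$. Columns are treated in the same way. By \eqref{eq:rowcol}, $|\cB x|_\infty\le(1-\kappa+C\nu)|x|_\infty+C|x|_2$. This proves (a) for small $\eta_0$.

For the matrix $M\circ q(x,y)$ we have $|\row_i|\le C\|M\|_\infty|a_i(x)|\,|y|_2$ and $|\col_j|\le C\|M\|_\infty|x|_2\,|b_j(y)|$. Now \eqref{eq:rowcol} gives (b). No product $|x|_\infty|y|_\infty$ occurs, which is why the constant does not depend on $\eta$.

For (c), note that $\|t_1\|_\eta\le C(\delta+\eta)$. After decreasing $\eta_0$, Lemma \ref{lem:conv} applies to $x_k=\|t_k\|_\eta$ with $\gamma=0$, $\psi=C$ and $f_k=0$ for $k\ge2$. It gives $\sum_k\lambda^k\|t_k\|_\eta\le C(\delta+\eta)$. Take $\eta=0$ and $\eta=\eta_0$ for the first two bounds. The third follows from $\|x\|_\infty\le C|x|_\infty$ and $\|q(x,y)\|_\infty\le C|x|_\infty|y|_\infty$.
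\end{proof}

\subsection{The effect of the labels}

A cell cannot belong to two folds, so the folds are independent only after conditioning on the labels. Their conditional means $w_s=\EE_0W_s$ then differ from $w$. The next lemma controls this difference. Put
\[
\zeta=K\sqrt{\log\nb/\nl},\qquad \eta_1=\log^{-2}\nb .
\]
By Assumption \ref{ass}(iv) and $K=O(\log\nb)$, the quantities $K\zeta$, $K\eta_1$ and $\zeta/\eta_1$ tend to zero. For $u\in\cT$, let $\gamma(u)=C|u|_2+C(\zeta+K\eta_1)|u|_\infty$.

\begin{lem}\label{lem:labels}
With probability tending to one, the following hold for all parts and folds, all $x\in\cT$, $\eta\in\{0,\eta_1\}$, $u\in\{t^*,t_1,\dots,t_K\}$ and $0\le k<K$:
\begin{align}
\|x-\cP[w_s\circ x]\|_\eta&\le(1-3\kappa/4)\|x\|_\eta,\label{eq:l1}\\
\|\cP[w_s\circ q(x,u)]\|_\eta+\|\cP[w_s\circ q(u,x)]\|_\eta&\le\gamma(u)\|x\|_\eta,\label{eq:l2}\\
\|\cP[(w_s-w)\circ\Delta_k]\|_\eta&\le C\zeta\|\Delta_k\|_\infty.\label{eq:l3}
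\end{align}
\end{lem}

\begin{proof}
Given $\cF$, the matrix $E=w_s-w$ has independent centered entries bounded by $6K$. By (N), $\|E\|\le C\zeta\sqrt{nm}$ with probability tending to one. By Hoeffding's inequality and a union bound, all row and column averages of $E\circ M$ are at most $C\zeta\|M\|_\infty$ in absolute value, simultaneously for any list of $O(K)$ matrices $M$ that are $\cF$-measurable. Both statements hold for all $6K$ labels at once. We put in the list the matrices whose $(i,j)$ entry is a fixed coordinate of one of
\[
G_jG_j',\quad U_iU_i',\quad G_jb_j(u)',\quad U_ia_i(u)',\quad \Delta_{k,ij}G_j,\quad \Delta_{k,ij}U_i .
\]
The last two families and \eqref{eq:rowcol} give \eqref{eq:l3}.

Each of $x$, $q(x,u)$ and $q(u,x)$ is a combination, with bounded coefficients, of a bounded number of rank-one matrices $yz'$ of two types. In the first type, $y$ is a column of $a(x)$ and $z$ is a column of $G$ or $b(u)$. In the second, $z$ is a column of $b(x)$ and $y$ is a column of $U$ or $a(u)$. For the first type, the matrix $E\circ(yz')$ satisfies
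\[
|\row_i|\le C\zeta\|z\|_\infty|y_i|,\qquad |\col_j|\le CK\|z\|_\infty|x|_2,
\]
\[
\Big(m^{-1}\sum\nolimits_j|\col_j|^2\Big)^{1/2}\le\frac{C\|z\|_\infty\|E\|\,|y|}{n\sqrt m}\le C\zeta\|z\|_\infty|x|_2 .
\]
By \eqref{eq:rowcol}, $\|\cP[E\circ(yz')]\|_\eta\le C(\zeta+K\eta)\|z\|_\infty\|x\|_\eta$. The second type obeys the same bound with $\|y\|_\infty$ in place of $\|z\|_\infty$, by exchanging rows and columns. Adding Lemma \ref{lem:pop}(a) and (b) gives \eqref{eq:l1} and \eqref{eq:l2}.
\end{proof}

\subsection{A weak second moment}

For a random $x\in\cT$, put $\wm(x)=\sup\{(\EE_0\ip{h}{x}^2)^{1/2}:h\in\cT,\ \|h\|_F=1\}$. This is a norm. Applying a fixed linear map multiplies it by at most the operator norm of that map.

\begin{lem}\label{lem:weak}
Let $M$ be fixed under $\EE_0$. Then
\[
\EE_0|a_i(x)|^2\le C\wm(x)^2/m,\qquad \EE_0\|M'a(x)\|_F^2\le C\|M\|_F^2\,\wm(x)^2/m,
\]
\[
\EE_0|b_j(x)|^2\le C\wm(x)^2/n,\qquad \EE_0\|Mb(x)\|_F^2\le C\|M\|_F^2\,\wm(x)^2/n .
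\]
If $x$ and $y$ are independent under $\EE_0$, then $\EE_0\ip{M}{q(x,y)}^2\le C\|M\|_F^2\,\wm(x)^2\wm(y)^2/(nm)$.
\end{lem}

\begin{proof}
The maps $x\mapsto a(x)$ and $x\mapsto b(x)$ have norms at most $m^{-1/2}$ and $n^{-1/2}$. The first four bounds follow by summing over coordinates. For the last, $\ip{M}{q(x,y)}=\ip{Mb(y)Z'}{a(x)}$. Given $y$, its second moment is at most $C\|Mb(y)\|_F^2\,\wm(x)^2/m$. Now use the fourth bound.
\end{proof}

\section{Proof of Theorem \ref{thm:unbiased}}

Work on the event of Lemma \ref{lem:labels} and fix a part. Under $\EE_0$ the folds are independent, and $\hat t_I$ depends only on the folds in $I$. Every product in \eqref{eq:rec} therefore has independent factors. Hence $\bar t_I=\EE_0\hat t_I$ and $\bar\Delta_I=\EE_0\hat\Delta_I$ satisfy \eqref{eq:rec} with $w_s$ in place of $W_s$ and with $\bar\Delta_\emptyset=-R$.

\medskip
\noindent\textbf{Step 1: compare with the population series.} Let $x_I=\bar t_I-t_{|I|}$, where $|I|$ is the length of $I$. For $|I|=k$, subtracting \eqref{eq:pop} gives
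\begin{align*}
x_{sI}={}&x_I-\cP[w_s\circ x_I]-\cP[(w_s-w)\circ\Delta_k]\\
&-\sum_{I=I_1I_2}\cP\big[w_s\circ\{q(x_{I_1},t_{|I_2|})+q(t_{|I_1|},x_{I_2})+q(x_{I_1},x_{I_2})\}\big].
\end{align*}
Apply Lemma \ref{lem:conv} to $x_k=\max_{|I|=k}\|x_I\|_{\eta_1}$. By Lemmas \ref{lem:pop} and \ref{lem:labels}, we may take $f_{k+1}=C\zeta\|\Delta_k\|_\infty$, $\gamma_k=2\gamma(t_k)$ and $\psi=CK$. Here $[f]\le C\zeta$, $[\gamma]\le C\delta+o(1)$ and $\psi[f]=o(1)$. Thus $[x]\le C\zeta$.

This has two consequences. First, $\mu_k=\max_{|I|=k}|\bar t_I|_\infty\le|t_k|_\infty+x_k/\eta_1$ satisfies $[\mu]\le C$. Second, for $|I|=k$, the maps $y\mapsto\cP[w_s\circ q(y,\bar t_I)]$ and $y\mapsto\cP[w_s\circ q(\bar t_I,y)]$ have norm at most $\bar\gamma_k=\gamma(t_k)+CKx_k$ on $(\cT,\|\cdot\|_F)$, and
\begin{equation}\label{eq:gbar}
[\bar\gamma]\le C\delta+o(1).
\end{equation}

\noindent\textbf{Step 2: bound the bias.} The estimator $\tilde t_g$ is an average over the $K$ possible first letters. By symmetry it suffices to treat the words that start with $1$. Write $s{:}u$ for the word $(s,\dots,u)$. Put $T_s=\sum_{u=s}^K\bar t_{s:u}$, $T_{K+1}=0$ and $z_s=T_s-t^*$. Summing the recursion over the last letter gives
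\[
T_s=T_{s+1}+\cP\Big[w_s\circ\Big\{R-T_{s+1}-\sum_{u=s+1}^Kq(\bar t_{s+1:u},T_{u+1})\Big\}\Big].
\]
Substitute $R=t^*+q(t^*,t^*)$ and $T_{u+1}=t^*+z_{u+1}$. All terms that do not contain some $z$ cancel, whatever $w_s$ is:
\[
z_s=z_{s+1}-\cP\Big[w_s\circ\Big\{z_{s+1}+q(z_{s+1},t^*)+\sum_{u=s+1}^Kq(\bar t_{s+1:u},z_{u+1})\Big\}\Big].
\]
Therefore
\[
|z_s|_2\le\{1-3\kappa/4+\gamma(t^*)\}|z_{s+1}|_2+\sum_{k=1}^{K-s}\bar\gamma_k|z_{s+k+1}|_2 .
\]
By Lemma \ref{lem:pilot}(c) and \eqref{eq:gbar}, $1-3\kappa/4+\gamma(t^*)+[\bar\gamma]\le1-\kappa/2\le1/\lambda$. Also $|z_{K+1}|_2=|t^*|_2\le1$. Backward induction gives $|z_s|_2\le\lambda^{-(K+1-s)}$. The case $s=1$ is the bias bound.

\medskip
\noindent\textbf{Step 3: bound the variance of each term.} Put
\[
v_k=\nl^{-1/2}\max_{|I|=k}\wm(\hat t_I-\bar t_I),\qquad y_k=\mu_k+v_k,\qquad \tau=\sqrt{K/D}.
\]
By Lemma \ref{lem:weak} and the independence of $\hat t_{I_1}$ and $\hat t_{I_2}$, for $|I|=k$ we have
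\[
\max_{i,j}(\EE_0\hat\Delta_{I,ij}^2)^{1/2}\le C\{y_k+(y*y)_k\}.
\]
The entries of $W_s$ are independent of each other and of $\hat\Delta_I$, and $\EE_0W_{s,ij}^2=6Kw_{s,ij}/\alpha$. By \eqref{eq:l1}, $\sum_{i,j}w_{s,ij}h_{ij}^2\le2\|h\|_F^2$ for $h\in\cT$. It follows that
\[
\nl^{-1/2}\,\wm\big(\cP[(W_s-w_s)\circ\hat\Delta_I]\big)\le C\tau\{y_k+(y*y)_k\}.
\]
The same calculation for $W_s\circ(Y-\Theta_0)$ gives $v_1\le C\tau$.

The remaining part of $\hat t_{sI}$ is $\hat t_I-\cP[w_s\circ\hat\Delta_I]$. In each product $q(\hat t_{I_1},\hat t_{I_2})$, write both factors as a mean plus a centered variable. Terms with one centered factor are controlled by $\bar\gamma$. Terms with two are controlled by Lemma \ref{lem:weak} with $M=w_s\circ h$, where $\|M\|_F\le6K\|h\|_F$. Since $K/\sqrt{\nb}\le\zeta$, we obtain
\begin{equation}\label{eq:var}
v_{k+1}\le(1-3\kappa/4)v_k+2(\bar\gamma*v)_k+C\zeta(v*v)_k+C\tau\{y_k+(y*y)_k\}.
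\end{equation}
Suppose that $\tau^2\le c_0$ with $c_0$ small. Expand $y=\mu+v$ and absorb $C\tau v_k$ into the first term. Lemma \ref{lem:conv} then applies with $f_1=C\tau$, $f_{k+1}=C\tau\{\mu_k+(\mu*\mu)_k\}$, $\gamma=2\bar\gamma+C\tau\mu$ and $\psi=C(\zeta+\tau)$. It gives $[v]\le C\tau$.

For later use we record a bound valid for every $\tau$. Since $\mu_k$ and $\bar\gamma_k$ are bounded, \eqref{eq:var} shows that $\tilde y_k=1+y_k$ satisfies $\tilde y_1\le C(1+\tau)$ and $\tilde y_{k+1}\le C(1+\tau)\{\tilde y_k+(\tilde y*\tilde y)_k\}$. Using $\sum_{l=1}^{k-1}l^{-2}(k-l)^{-2}\le16k^{-2}$, induction gives $\tilde y_k\le\{C'(1+\tau)\}^kk^{-2}$ for a larger constant $C'$. Hence
\begin{equation}\label{eq:crude}
v_k\le\{C(1+\tau)\}^k .
\end{equation}

\noindent\textbf{Step 4: average over the words.} There are $K$ words of length $k$. Each shares a fold with at most $2k-1$ of them, and words with no common fold give independent terms. For $\|h\|_F=1$ and $K\le c_0D$, therefore,
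\[
(\mathrm{Var}_0\ip{h}{\tilde t_g})^{1/2}\le\sum_{k=1}^K\sqrt{2k/K}\,\sqrt{\nl}\,v_k\le C\sqrt{\nl/K}\,[v]\le C\sqrt{\nl/D}=C/\sqrt\alpha .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

Choose $C_1$ so that $K\le c_0D$. Since $\log\lambda\ge\kappa/5$, we have $\sqrt{nm}\,\lambda^{-K}\le1$. By Theorem \ref{thm:unbiased}, the errors $\tilde e_g=\tilde t_g-t^*$ satisfy
\begin{equation}\label{eq:etilde}
\wm(\tilde e_g)^2\le C/\alpha
\end{equation}
with probability tending to one. Under $\EE_0$ the six parts are independent. Note that $D\to\infty$, so $\delta$ and $\nu$ tend to zero.

\medskip
\noindent\textbf{Step 1: control the design.} Given $\cF$, the entries of $\Xi_g$ are independent Bernoulli variables with means $\alpha w_{ij}/6$. The projection under $\cP$ of a matrix with a single unit entry has squared norm at most $C/\nl$. So $\cN_g$ is a sum of independent positive semidefinite operators of norm at most $C/\nl$, on a space of dimension at most $C\nb$, with mean $\alpha(I-\cB)/6$. By (M) and Lemma \ref{lem:pop}(a), for large $C_1$ we have, with probability tending to one,
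\begin{equation}\label{eq:design1}
c\alpha I\preceq\cN_g\preceq C\alpha I .
\end{equation}

Put $\delta_1=(\log D)^{-1/2}$. The sum $\sum_j\Xi_{g,ij}|b_j^*|^2$ has independent terms in $[0,C]$ and mean at most $C\delta^2m\alpha$. By Chernoff's bound it exceeds $\delta_1m\alpha$ with probability at most $(C\delta^2/\delta_1)^{c\delta_1m\alpha}\le\exp(-cD\sqrt{\log D})$. The same bound holds for the event $\sum_i\Xi_{g,ij}|a_i^*|^2>\delta_1n\alpha$. A union bound shows that, with probability tending to one,
\begin{equation}\label{eq:design2}
\|\Xi_g\circ q(x,t^*)\|_F^2+\|\Xi_g\circ q(t^*,x)\|_F^2\le C\delta_1\alpha\|x\|_F^2\qquad\text{for all }x\in\cT .
\end{equation}
Let $\cG_g$ be the event that \eqref{eq:design1} and \eqref{eq:design2} hold. It is determined by $\cF$ and $\Xi_g$.

\medskip
\noindent\textbf{Step 2: linearize the LS step.} Fix $h\in\cT$ and put $\Lambda_g=\frac16\Xi_g\circ\cN_g^{-1}h$. On $\cG_g$ we have $\|\Lambda_g\|_F^2\le C\|h\|_F^2/\alpha$. The normal equations give
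\[
\tfrac16\ip{h}{\check t_g-t^*}=\ip{\Lambda_g}{\varepsilon}-\ip{\Lambda_g}{q(\tilde e_{g'},t^*)+q(t^*,\tilde e_{g''})+q(\tilde e_{g'},\tilde e_{g''})}.
\]
Condition also on $\Xi_g$. This does not change the joint law of $\tilde e_{g'}$, $\tilde e_{g''}$ and the noise in part $g$. By Cauchy--Schwarz and \eqref{eq:design2}, the linear forms $x\mapsto\ip{\Lambda_g}{q(x,t^*)}$ and $x\mapsto\ip{\Lambda_g}{q(t^*,x)}$ have norm at most $C\sqrt{\delta_1}\|h\|_F$. By \eqref{eq:etilde} and Lemma \ref{lem:weak}, the last inner product in the display has second moment at most
\begin{equation}\label{eq:rem}
\frac{C\|h\|_F^2}{\alpha}\left(\delta_1+\frac1{nm\alpha^2}\right)=o(\|h\|_F^2/\alpha).
\end{equation}
In particular $\wm\{(\check t_g-t^*)1_{\c G_g}\}^2\le C/\alpha$.

\medskip
\noindent\textbf{Step 3: prove the expansion.} Let $e_-$ and $e_+$ be the averages of $(\check t_g-t^*)1_{\cG_g}$ over the two halves. They are independent under $\EE_0$. On $\bigcap_g\cG_g$, \eqref{eq:final} gives
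\[
\hat\Theta-\Theta=\tfrac12J(e_-+e_+)+\tfrac12\{q(e_-,e_+)+q(e_+,e_-)\}.
\]
By Lemma \ref{lem:weak}, the inner product of $A$ with the second term is $O_P\{\|A\|_F/(\alpha\sqrt{nm})\}$. This is the last term of \eqref{eq:expansion}.

Now define $h\in\cT$ by $\ip{h}{x}=\ip{A}{Jx}$. It is $\cF$-measurable, and $\|h\|_F\le2\|\cP_*A\|_F$ by Lemma \ref{lem:pilot}(d). By \eqref{eq:rem}, the inner product of $A$ with the first term is $\sum_g\ip{\Lambda_g}{\varepsilon}+o_P(s_A)$.

It remains to identify the weights. Put $H_0=\{\alpha(I-\cB)\}^{-1}h$ and $H_1=J^{-1}H$. For $x\in\cT$ we have $\ip{\alpha w\circ H_0}{x}=\ip{A}{Jx}=\ip{\pi\circ H}{Jx}$. Lemma \ref{lem:pilot}(d) and \eqref{eq:omega0} then give
\[
|\ip{\alpha w\circ(H_0-H_1)}{x}|\le C\alpha(\delta+\nu)\|H\|_F\|x\|_F .
\]
Taking $x=H_0-H_1$ shows that $\|H_0-H\|_F\le C(\delta+\nu)\|H\|_F$. Next, by independence of the entries of $\Xi_g$,
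\[
\EE\big(\|\cN_gH_0-h/6\|_F^2\mid\cF\big)\le C\alpha\|H_0\|_F^2/\nl .
\]
With \eqref{eq:design1}, this yields $\|\Lambda_g-\Xi_g\circ H_0\|_F=O_P(\sqrt{\alpha/D}\,\|H\|_F)$. Also $\EE(\|\Xi_g\circ(H_0-H)\|_F^2\mid\cF)\le\alpha\|H_0-H\|_F^2$. Therefore
\begin{equation}\label{eq:weights}
\|\Lambda_g-\Xi_g\circ H\|_F=o_P(s_A).
\end{equation}
The matrix in \eqref{eq:weights} is supported on part $g$ and, under $\EE_0$, is independent of the noise there. Hence $\ip{\Lambda_g}{\varepsilon}=\ip{\Xi_g\circ H}{\varepsilon}+o_P(s_A)$. Finally, the pilot cells contribute
\begin{equation}\label{eq:pilotcells}
\EE\ip{\Xi_0\circ H}{\varepsilon}^2=\EE\|\Xi_0\circ H\circ\varepsilon\|_F^2=\nu s_A^2 .
\end{equation}
Summing over the parts proves \eqref{eq:expansion}.

\medskip
\noindent\textbf{Step 4: prove normality and consistency of the standard error.} Under \eqref{eq:align}, the last term of \eqref{eq:expansion} is $o_P(s_A)$. Since $H\in\cT_*$, Assumption \ref{ass}(i) gives $\|H\|_\infty^2\le C\|H\|_F^2/\nl$. Thus
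\[
s_A^{-4}\sum\nolimits_{i,j}\EE(\xi_{ij}H_{ij}\varepsilon_{ij})^4\le C/D\to0 .
\]
Lyapunov's theorem gives the normal limit with $s_A$ in place of $\hat s_A$. Chebyshev's inequality gives $\|\Xi\circ H\circ\varepsilon\|_F/s_A\to1$ in probability.

By Lemma \ref{lem:weak} and \eqref{eq:etilde},
\[
\EE_0\|\hat h_g-h\|_F^2\le\frac Cm\EE_0\|Ab(\tilde e_{\bar g})\|_F^2+\frac Cn\EE_0\|A'a(\tilde e_{\bar g})\|_F^2\le\frac{C\|A\|_F^2}{N}=o(\|\cP_*A\|_F^2).
\]
So \eqref{eq:weights} also holds for $\hat\Lambda_g$. Moreover
\[
\tilde\Theta_g-\Theta=\tilde e_{g'}+q(\tilde e_{g'},t^*)+q(t^*,\tilde e_{g''})+q(\tilde e_{g'},\tilde e_{g''}),
\]
and Lemma \ref{lem:weak} with $|t^*|_\infty\le C$ bounds the second moment of each entry by $C/D$. Under $\EE_0$, the matrix $\hat\Lambda_g$ is independent of $\tilde\Theta_g$ and of the noise in part $g$. It follows that
\[
\|\hat\Lambda_g\circ(Y-\tilde\Theta_g)-\Xi_g\circ H\circ\varepsilon\|_F=o_P(s_A).
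\]
The six supports are disjoint. With \eqref{eq:pilotcells}, we get $\hat s_A=\|\Xi\circ H\circ\varepsilon\|_F+o_P(s_A)$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:below}}

When $1\le D=o(\log\nb)$, we have $K_*/D\to\infty$ and $K_*=o(\log\nb)$. For any fixed $C>0$ we also have
\begin{equation}\label{eq:Kstar}
K_*\log(CK_*/D)=(1+o(1))\log\nb .
\end{equation}

\subsection{The upper bound}

Constants in this subsection may depend on $\chi$ and on the ratio $\log n/\log m$. Take $K=\lfloor(1-\chi/3)K_*\rfloor$. Choose $\kappa_1<\kappa$ and $\varrho<1$ such that $\rho_1=(1-\sqrt{\kappa_1})/(1+\sqrt{\kappa_1})$ satisfies $\rho_1/\varrho\le\rho^{1-\chi/3}$. The function
\[
\phi(\omega)=\frac{4\omega}{(1-\kappa_1)(1+\omega)^2}
\]
maps the open unit disc onto $\mathbb C\setminus[1/(1-\kappa_1),\infty)$, and $\phi(\rho_1)=1$. Let $p_k$ be the value at $\rho_1$ of the degree-$K$ Taylor polynomial of $\phi^k$ at zero. Replacing the Taylor coefficients of $\phi$ by their absolute values gives $|p_k|\le|\phi(-\rho_1)|^k=\kappa_1^{-k}$. For the parts $g=1,2$, and with $A=Xv1_m'/(nm)$, define
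\[
t_g^\sharp=K^{-1}\sum\nolimits_Ip_{|I|}\hat t_I,\qquad \hat\theta=\ip{A}{\Theta_0+t_1^\sharp+q(t_1^\sharp,t_2^\sharp)}.
\]

\noindent\textbf{Step 1: sum the population series.} For large $C_\chi$, the spectrum of $\cB$ lies in $[0,1-\kappa_1]$. So $\|z(I-z\cB)^{-1}\|\le C$ whenever $z=\phi(\omega)$ and $|\omega|\le\varrho$. Extend $q$ bilinearly to the complexification of $\cT$, and consider the map
\[
t\mapsto z(I-z\cB)^{-1}\cP[w\circ\{R-q(t,t)\}].
\]
We have $|R|_2\le C\delta$ and $|q(x,y)|_2\le C|x|_2|y|_2$. For small $\delta$, the map therefore sends the ball $|t|_2\le\sqrt\delta$ into itself and contracts distances by a factor of at most $1/2$. Its fixed point $t(\omega)$ is a uniform limit of analytic iterates, and so is analytic for $|\omega|<\varrho$.

By \eqref{eq:pop}, Lemma \ref{lem:pop}(c) and uniqueness, $t(\omega)=\sum_kt_k\phi(\omega)^k$ near zero. At $\omega=\rho_1$ we have $z=1$, and $t^*$ is a fixed point in the ball, so $t(\rho_1)=t^*$. As $\phi(0)=0$, the degree-$K$ Taylor polynomial of $t(\omega)$ takes the value $\sum_{k\le K}p_kt_k$ at $\rho_1$. Cauchy's estimates give
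\[
\Big|\sum\nolimits_{k\le K}p_kt_k-t^*\Big|_2\le C(\rho_1/\varrho)^K .
\]

\noindent\textbf{Step 2: bound the error.} The bound $[x]\le C\zeta$ from Step 1 of the proof of Theorem \ref{thm:unbiased}, together with \eqref{eq:crude} and $\tau\to\infty$, gives
\[
\frac{\wm(t_g^\sharp-t^*)}{\sqrt{nm}}\le C(\rho_1/\varrho)^K+C\kappa_1^{-K}\zeta+\frac{(CK/D)^{K/2}}{\sqrt{\nb}} .
\]
The second term is at most $\nb^{-c}$, because $K=o(\log\nb)$ and $\log\nl\asymp\log\nb$. The third is $\nb^{-\chi/6+o(1)}$ by \eqref{eq:Kstar}. Since $\rho^{K_*}=\nb^{-o(1)}$, the right side is $O(\rho^{(1-2\chi/3)K_*})$.

With $e_g=t_g^\sharp-t^*$, we have
\[
\hat\theta-\theta=\ip{A}{e_1+q(e_1,t^*)+q(t^*,e_2)+q(e_1,e_2)},\qquad \|A\|_F=(nm)^{-1/2}.
\]
By Lemma \ref{lem:weak}, $\{\EE_0(\hat\theta-\theta)^2\}^{1/2}=O(\rho^{(1-2\chi/3)K_*})$. Markov's inequality proves part (b).

\subsection{The lower bound}

\noindent\textbf{Step 1: construct the matrices.} There is $L^\circ$ with $X'L^\circ=0$, $L^{\circ\prime}L^\circ/n\to I_r$ and rows of norm at most $\sqrt r+o(1)$. Indeed, $I-XX'/n$ times a matrix of independent signs has these properties with probability tending to one. Similarly there is a sign matrix $F^\circ$ with first column $1_m$ and $F^{\circ\prime}F^\circ/m\to I_r$.

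Suppose first that $n\ge m$. For signs $S_1,\dots,S_n$ and a small constant $c_2>0$, let
\[
\Theta_{ij}=L_i^{\circ\prime}F_j^\circ+c_2(X_i'v)S_i,\qquad \pi_{ij}=\pi_i .
\]
Write $u$ for the vector with entries $c_2(X_i'v)S_i$. Then $\beta_j=X'u/n$ and $F=F^\circ$, while $L$ is obtained by adding $(I-XX'/n)u$ to the first column of $L^\circ$. Assumption \ref{ass}(i) holds for all signs if $c_2$ is small. The target is $\theta=c_2n^{-1}\sum_i(X_i'v)^2S_i$.

\medskip
\noindent\textbf{Step 2: construct two priors.} Fix $k\ge1$. Let $x_0,\dots,x_k$ be the extreme points of the degree-$k$ Chebyshev polynomial rescaled to $[\kappa\alpha,\alpha]$. Let $\ell_0,\dots,\ell_k$ be the Lagrange weights for extrapolation to zero, so that
\begin{equation}\label{eq:lagrange}
\sum\nolimits_l\ell_lf(x_l)=f(0)\qquad\text{for all polynomials $f$ of degree at most $k$.}
\end{equation}
The weights alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Applying \eqref{eq:lagrange} to that polynomial gives $\ell=\sum_l|\ell_l|=(\rho^{-k}+\rho^k)/2\le\rho^{-k}$.

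Under the prior $\Pi_\pm$, the pairs $(\pi_i,S_i)$ are independent and equal $(x_l,\pm\mathrm{sign}\,\ell_l)$ with probability $|\ell_l|/\ell$. Taking $f=1$ in \eqref{eq:lagrange} shows that $\EE S_i=\pm1/\ell$. So $\theta$ has mean $\pm c_2/\ell$ and variance at most $C/n$.

\medskip
\noindent\textbf{Step 3: compare the laws of the data.} Let $N_i$ be the number of observed cells in row $i$. The data of this row can be generated from $(N_i,S_i1\{N_i\ge1\})$ by a rule that is the same under both priors. The probability that $N_i=0$ is also the same under both. Write $f_j(x)=\binom mjx^j(1-x)^{m-j}$. The total variation distance for one row is then at most
\[
\ell^{-1}\sum_{j\ge1}\Big|\sum_l\ell_lf_j(x_l)\Big| .
\]
For $j\ge1$, the degree-$k$ Taylor polynomial of $f_j$ at zero has no constant term, so by \eqref{eq:lagrange} it contributes nothing. Differentiating a binomial mass function gives the number of trials times a difference of two binomial mass functions. Hence $\sum_j|f_j^{(k+1)}(x)|\le(2m)^{k+1}$ on $[0,1]$. The integral form of the Taylor remainder bounds the display by $(2D)^{k+1}/(k+1)!$. The rows are independent, so the total variation distance between the two laws of the whole data set is at most
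\begin{equation}\label{eq:tv}
\nb\,\{2eD/(k+1)\}^{k+1}.
\end{equation}

If $m>n$, use instead $\Theta_{ij}=L_i^{\circ\prime}F_j^\circ+c_2(X_i'v)S_j$ and $\pi_{ij}=\pi_j$. Only $\beta$ depends on the signs, and $\theta=c_2m^{-1}\sum_jS_j$. Steps 2 and 3 apply with columns in place of rows.

\medskip
\noindent\textbf{Step 4: choose $k$.} Suppose that \eqref{eq:tv} tends to zero and that $\rho^k\sqrt{\nb}\to\infty$. Under $\Pi_\pm$ we then have $\pm\theta\ge c_2\rho^k/2$ with probability tending to one. The two error probabilities of the test based on the sign of $\hat\theta$ sum to at least $1-o(1)$. Consequently every estimator satisfies
\[
\sup_{\Theta,\pi}\PP\big(|\hat\theta-\theta|\ge c_2\rho^k/2\big)\ge\tfrac12-o(1).
\]
For the first claim of part (a), take $k=\lfloor\log\nb/\{5\log(1/\rho)\}\rfloor$. Then $\rho^k\ge\nb^{-1/5}$, and \eqref{eq:tv} tends to zero if $c_1$ is small. For the second, take $k=\lceil(1+\chi/2)K_*\rceil$. Then \eqref{eq:tv} is $\nb^{-\chi/2+o(1)}$ by \eqref{eq:Kstar}, and $\rho^k=\nb^{-o(1)}$. Finally $c_2\rho^k/2\ge\rho^{(1+\chi)K_*}$ for large $\nb$. This proves part (a). \qed

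\end{document}
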